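# How Much Imbalance Can Greedy k-means++ Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy k-means++ samples $\ell$ candidates per iteration and keeps the one that lowers the cost the most. For the usual choice $\ell=\ln k+\Theta(1)$, Chen et al. (NeurIPS 2025) gave an $O((\ln\ln k)^2)$ guarantee on clusters with unit scale, exponential tails, pairwise distances $\Theta(k^\theta)$, and sizes equal up to a constant factor. We determine how far the assumption on sizes can be relaxed.

Suppose that sizes may differ by a factor $k^\gamma$. If $\theta>\min\{\gamma,1\}$, the guarantee survives. If $\theta<\min\{\gamma,1\}$, the worst expected ratio is $\Theta((\ln k\,\ln\ln k)^2)$, which exceeds the $O(\ln k)$ ratio of plain k-means++. For $1/2<\theta<1$ we also construct a mixture of spherical Gaussians, with a common covariance and unequal weights, on which the following holds with probability $1-o(1)$: k-means++ seeds every cluster and is $O(1)$-approximate, while the greedy algorithm misses clusters and loses a factor $\Omega(\ln^2k)$.

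## 1 Introduction

The k-means problem asks for $k$ centers that minimize the sum of squared distances from the data to their nearest centers. It is usually solved by Lloyd's heuristic, whose output depends heavily on the initial seeds. The k-means++ algorithm of Arthur and Vassilvitskii [2007] samples each seed with probability proportional to its squared distance from the earlier ones, and is $O(\ln k)$-approximate in expectation on every input. Its greedy variant keeps the best of $\ell$ such samples. With $\ell=\ln k+\Theta(1)$, this variant is the default in Scikit-learn [Pedregosa et al., 2011].

In the worst case, the greedy variant is the weaker of the two [Bhattacharya et al., 2020, Grunau et al., 2023]. To explain its practical success, Chen et al. [2025] introduced *EWW instances*. Their clusters have exponential tails and radius $\Theta(1)$, lie at distance $\Theta(k^\theta)$ from one another, and have nearly equal sizes. On these instances Chen et al. give an $O((\ln\ln k)^2)$ upper bound for the greedy algorithm and, for $\theta\le1/2$, an $\Omega(\ln k)$ lower bound for k-means++.

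One might expect the assumption on sizes to be dispensable. When clusters are light-tailed and far apart, a candidate from a new cluster looks much more useful than a second seed in an old one. This paper shows that the expectation is right up to a definite amount of imbalance and wrong beyond it.

### 1.1 Our Results and Contributions

We keep the assumptions on tails and distances. Let $d=k^\theta$ be the separation, and let cluster sizes differ by a factor of at most $W$.

**Theoretical challenge.** Call a cluster *covered* if it contains a seed. A second seed in a covered cluster is typically within constant distance of the first. Even so, it can lower the squared distance of a point at distance $d$ by about $d$. If it does this for many more than $d$ uncovered clusters, it gains more than covering one of them would. We call such a point a *decoy*. The question is how often decoys are sampled.

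**Main theoretical result.** For $\theta<1$, the greedy algorithm tolerates imbalance up to the separation, and no further. For $\theta>1$, it tolerates any imbalance.

**Corollary 1.** *Fix $\theta>0$ and $\gamma\ge0$. Let $W=k^\gamma$ and $\ell=\ln k+\Theta(1)$. Over the instances of Definition 1, the worst expected approximation ratio of greedy k-means++ is*

$$O\big((\ln\ln k)^2\big)\ \text{ if }\theta>\min\{\gamma,1\},\qquad \Theta\big((\ln k\,\ln\ln k)^2\big)\ \text{ if }\theta<\min\{\gamma,1\}.$$

For $\theta<1$ and this $\ell$, our theorems locate the transition up to polylogarithmic factors. The ratio is $O((\ln\ln k)^2)$ at $W=d/\ln^{14}k$, and it is already $\omega(\ln k)$ at $W=d\ln^2k$. The hard instances are continuous mixtures in dimension $\Theta(\ln k)$. Their clusters are translates of a single spherically symmetric distribution, with exactly the radial density used by Chen et al.

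**Analysis overview.** For the lower bound, we surround each of many heavy *hubs* with slightly more than $d$ light *satellites*. A constant fraction of a covered hub then consists of decoys. Other light clusters keep the algorithm busy, so the satellites stay uncovered and the decoys stay attractive. Sampling $\ell$ candidates makes it $\ell$ times more likely that a decoy is found, and the loss over the run is $\ell\ln(W/d)$. We obtain another factor $\ln^2\ell$ by making the algorithm prefer hub points far from the center as first seeds.

For the upper bound, we must show that decoys are rare for every allowed arrangement of centers, even when many hubs share satellites. We observe that a future decoy was usually a better candidate than the seed its cluster received. We then show that seeds which help many clusters at once cannot be chosen often.

**When clusters are very far apart.** For balanced clusters and $\theta>1/2$, Chen et al. find that the greedy algorithm is more likely than k-means++ to cover every cluster. For $1/2<\theta<1$, unequal weights can reverse this completely. On a Gaussian mixture, the covering probability tends to 1 for k-means++ and to 0 for the greedy algorithm with $\ell=\ln k+\Theta(1)$ (Theorem 4).

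### 1.2 Other Related Work

Bhattacharya et al. [2020] proved an $\Omega(\ell\ln k)$ lower bound for the greedy algorithm. The idea of a central point that beats the useful candidates and has $\ell\ln k$ chances to be sampled is theirs. Their central point is an outlier whose distance from its cluster is comparable to the separation, so exponential tails rule it out. Our decoys are typical points of their clusters.

Grunau et al. [2023] proved an $O(\ell^3\ln^3k)$ bound for all inputs and a nearly matching lower bound. On our instances, with arbitrary sizes, Theorem 2 improves their upper bound to $O(\ell\ln^2\ell\,\ln k)$. Like them, we count how often a cluster is sampled before it is covered, and we adapt to the greedy rule the potential of Dasgupta [2013].

Bamas et al. [2024] analyzed $D^\alpha$ seeding on mixtures with arbitrary weights. They also proved an $\Omega((\ln\ln\ell)^2)$ lower bound for the greedy algorithm on balanced, concentrated clusters, by letting neighboring clusters pull seeds off center. Lemma 6 uses the same effect. For recent bounds on the leading constant of plain k-means++, see Kaplan and Naori [2026] and Reddy [2026].

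The proof of Lemma 3 in Chen et al. [2025] bounds the gain of a candidate from a covered cluster by the cost of that cluster. This omits the gain on other clusters, which is what creates decoys. We therefore do not rely on that lemma. Theorem 1 with $W=O(1)$ confirms their guarantee.

### 1.3 Organization

Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats the covering probability. Two proofs are deferred to the appendices.

## 2 Preliminaries

**k-Means Clustering.** An input is a finite measure $X$ on $\mathbb R^m$. This covers both finite point sets and the densities used by Chen et al. Write $\varphi(x,S)=\min_{s\in S}\|x-s\|^2$ and $\varphi(X,S)=\int\varphi(x,S)\,dX(x)$. Let $\mathsf{OPT}$ be the minimum of $\varphi(X,S)$ over sets $S$ of $k$ centers.

Greedy k-means++ runs steps $t=0,\dots,k-1$, starting from $S_0=\emptyset$. Step $t$ draws $\ell$ independent candidates from $X$, uniformly if $t=0$ and with density proportional to $\varphi(\cdot,S_t)$ otherwise. It forms $S_{t+1}$ by adding a candidate $x$ that minimizes $\varphi(X,S_t\cup\{x\})$. The case $\ell=1$ is k-means++.

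Fix constants $\theta>0$ and $\lambda\ge40$, and put $d=k^\theta$. Hidden constants may depend on $\theta$ and $\lambda$. Throughout, $k$ is sufficiently large and $\ell\le k$.

**Definition 1.** An *EWW instance with imbalance $W$* is a sum $X=C_1+\dots+C_k$ of clusters with centers $\mu_i$, masses $w_i$ and total mass $n$, such that:

- *Exponential tails:* for every $r\ge0$, the mass of $C_i$ at distance at least $r$ from $\mu_i$ is at most $\lambda w_ie^{-r}$. Moreover, $\mathsf{OPT}\ge n/\lambda$.
- *Separation:* $d\le\|\mu_i-\mu_j\|\le\lambda d$ for $i\ne j$.
- *Imbalance:* $1\le w_i\le W$.

Thus $\mathsf{OPT}=\Theta(n)$. After rescaling, the EWW instances of Chen et al. satisfy this definition with $W=O(1)$ and $\mathsf{OPT}=2n$.

As in their analysis, we first discard the far tails. Let $\delta=(21+6\theta)\ln k$ and $\zeta=nk^{-20-4\theta}$. The *core* of $C_i$ is its restriction to the ball of radius $\delta$ around $\mu_i$. The *core process* conditions every candidate on lying in a core, and still selects by the true objective.

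**Lemma 1.** *With respect to any nonempty set of seeds in the cores, the mass outside the cores costs at most $\zeta$. The algorithm and the core process can be coupled to agree with probability $1-o(1)$, and their expected costs differ by $o(n)$.*

The proof is in Appendix A. From now on we analyze the core process, and $X$ and $C_i$ denote the restrictions to the cores. The numbers $w_i$ and $n$ are unchanged, so $C_i$ has mass $(1-o(1))w_i$.

Let $\Phi_t=\varphi(X,S_t)$ and $c_t(i)=\varphi(C_i,S_t)$. The *gain* of $x$ is $g_t(x)=\Phi_t-\varphi(X,S_t\cup\{x\})$. By Lemma 1, the process selects a candidate of maximum *score*, where the score of $x$ lies in $[g_t(x),g_t(x)+\zeta]$.

A step is *wasted* if its seed lies in an already covered cluster. Let $\omega_t$ count the wasted steps before step $t$. The set $\mathcal U_t$ of clusters not covered by $S_t$ has size $u_t=k-t+\omega_t$. The next facts follow from the triangle inequality and Lemma 1.

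**Observation 1.** *Let $1\le t\le k$ and $\eta=8\delta^2/d^2$.*

1. *A point in a covered cluster costs at most $4\delta^2$.*
2. *If $i\in\mathcal U_t$, the points of $C_i$ cost at most $2\lambda^2d^2$, and their costs are within a factor 2 of each other. Also $c_t(i)\ge w_id^2/2$, and every $x\in C_i$ has $g_t(x)\ge(1-\eta)c_t(i)$.*
3. *We have $n/(2\lambda)\le\Phi_t\le2\lambda^2nd^2$ and $\Phi_t\ge u_td^2/2$.*

## 3 Approximation Guarantees of Greedy k-Means++

**Theorem 1.** *Let $2\le\ell\le k$ and $\min\{W,k\}\le d/(\ell^3\ln^{10}k)$. On every EWW instance with imbalance $W$, greedy k-means++ has expected approximation ratio $O\big(\ln^2\ell\cdot(\ln k)^{1/\ell}\big)$. This is $O(\ln^2\ell)$ when $\ell\ge\ln\ln k$.*

**Theorem 2.** *Let $2\le\ell\le k$. On every EWW instance, whatever its imbalance, the expected ratio is $O(\ell\ln^2\ell\,\ln k)$.*

**Proof Outline.** Lemma 2 bounds the cost of the covered clusters. Lemma 3 charges the uncovered clusters to the wasted steps, which gives Theorem 2. Lemma 4 shows that decoys are rare below the threshold, which gives Theorem 1.

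Let $H_t$ and $U_t$ be the costs of the covered and uncovered clusters, and let $a_t=U_t/u_t$. Put $\Delta_t=U_t-U_{t+1}\ge0$. Let $\Delta_t^H\ge0$ be the decrease in step $t$ of the cost of the clusters covered by $S_t$. The seed of step $t$ has gain at most $\Delta_t+\Delta_t^H$.

If $C_i$ is ever covered, let $s_i$ be its first seed. Define

$$Z=n+\sum_{i\notin\mathcal U_k}\varphi(C_i,\{s_i\}),\qquad \sigma_i=\sum_{1\le t<k:\ i\in\mathcal U_t}\frac{d^2}{\Phi_t}.$$

Then $H_t\le Z$ for all $t$, and $\sum_t\Delta_t^H\le Z$.

**Lemma 2.** *We have $\mathbb E\sum_iw_i^2\sigma_i=O(n)$ and $\mathbb EZ=O(n\ln^2\ell)$.*

*Proof.* Comparing the selected seed with the first candidate gives

$$\mathbb E[\Phi_t-\Phi_{t+1}\mid S_t]+\zeta\ \ge\ \sum_{i\in\mathcal U_t}\frac{c_t(i)^2}{2\Phi_t}\ \ge\ \frac{d^2}{8}\sum_{i\in\mathcal U_t}w_i^2\,\frac{d^2}{\Phi_t}.$$

The first claim follows by summing over $t$, since $\Phi_1=O(nd^2)$.

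Let $r_i=\|s_i-\mu_i\|$, with $r_i=0$ if $C_i$ is never covered. A union bound over the candidates drawn while $C_i$ is uncovered gives

$$\Pr[r_i>r]\le O(\ell w_ie^{-r})\,(1/n+\mathbb E\sigma_i).$$

Hence $\sum_iw_i\Pr[r_i>r]\le n\min\{1,O(\ell e^{-r})\}$. Integrating against $2r\,dr$ yields $\mathbb E\sum_iw_ir_i^2=O(n\ln^2\ell)$. Finally, $\varphi(C_i,\{s_i\})=O(w_i(1+r_i^2))$. □

Let $\Psi_t=\omega_ta_t$, with $\Psi_t=0$ if $u_t=0$. Then $\Psi_1=0$ and $\Psi_k=U_k$.

**Lemma 3.** *For every stopping time $T\in\{1,\dots,k\}$,*

$$\mathbb E\Psi_T\le4\,\mathbb EZ+2\,\mathbb E\sum_{1\le t<T}a_t\,\mathbf 1[\text{step }t\text{ is wasted}].$$

*Proof.* Condition on the history before step $t$, where $1\le t<k$, and drop the index $t$. Note that $\omega\le u-1$. Put $\beta=\omega/(u-1)\le1$, with $\beta=0$ if $u=1$.

A step that covers a new cluster changes $\Psi$ by $\beta(a-\Delta)$. A wasted step changes it by $a-\frac{\omega+1}{u}\Delta\le a-\beta\Delta$. Let $\mathcal E$ be the event that some candidate lies in an uncovered cluster. In both cases,

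$$\Psi_{t+1}-\Psi_t\le a\,\mathbf 1[\text{wasted}]+\beta\,(a\mathbf 1_{\mathcal E}-\Delta).$$

On $\mathcal E$, let $C_i$ contain the first such candidate. Then $\Delta\ge(1-\eta)c(i)-\Delta^H-\zeta$. By Cauchy–Schwarz, $\mathbb E[c(i)\mid\mathcal E]=\sum_{j\in\mathcal U}c(j)^2/U\ge a$. Therefore

$$\mathbb E[a\mathbf 1_{\mathcal E}-\Delta]\le\eta a+\mathbb E\Delta^H+\zeta.$$

Since $\beta a\le2\Psi_t/(k-t)$, we obtain

$$\mathbb E\Psi_{t+1}\le\Big(1+\frac{2\eta}{k-t}\Big)\Psi_t+\mathbb E\big[a\mathbf 1[\text{wasted}]+\Delta^H+\zeta\big].$$

The product of all the factors $1+2\eta/(k-t)$ is at most 2. Divide $\Psi_t$ by the partial product and sum up to time $T$, using $\sum_t(\Delta_t^H+\zeta)\le2Z$. □

*Proof of Theorem 2.* Step $t$ is wasted with conditional probability at most $\ell H_t/\Phi_t$, and $a_t\cdot\ell H_t/\Phi_t\le\ell Z/(k-t)$. Since $\Phi_k\le Z+\Psi_k$, Lemma 3 gives $\mathbb E\Phi_k=O(\ell\ln k)\,\mathbb EZ$. Now apply Lemma 2. □

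**Definition 2 (Decoy).** A point of a covered cluster is a *decoy* at time $t<k$ if adding it to $S_t$ lowers the cost of the uncovered clusters by at least $a_t/\ln k$. Let $D_t$ be the mass of the decoys at time $t$.

**Lemma 4.** *Under the hypotheses of Theorem 1, $\mathbb E\max_tD_t=O\big(n/(\ell\ln^3k)\big)$.*

*Proof.* A point of a covered cluster is within $2\delta$ of a seed. It therefore lowers the cost of a point $y$ in an uncovered cluster by at most $4\delta\sqrt{\varphi(y,S_t)}\le8\delta\varphi(y,S_t)/d$. In total this is at most $8\delta ka_t/d$. So there are no decoys if $k\le d/\ln^3k$.

Assume that $k>d/\ln^3k$. The hypothesis then gives $W\le d/(\ell^3\ln^{10}k)<k$, and hence $\zeta\le1$. The cluster covered in step 0 has mass at most $W\le nW/k\le n/(\ell^3\ln^7k)$, so we may ignore it.

*Step 1: from decoys to wide seeds.* Every decoy has gain at least $g_*:=d^2/(2\ln k)$. Let $b=5\lambda\delta d$. If $x$ and $s$ lie in the same cluster, then $\big|\|y-x\|^2-\|y-s\|^2\big|\le b$ for all $y\in X$. Define the truncated gain

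$$\Gamma_t(x)=\int\min\big\{b,\ (\varphi(y,S_t)-\|y-x\|^2)_+\big\}\,dX(y).$$

Call $x$ *wide* at time $t$ if $\Gamma_t(x)\ge g_*/2$. The set $V_t$ of wide points shrinks as $t$ grows.

Write $g_t(x\mid s)$ for the gain of $x$ with respect to $S_t\cup\{s\}$. For $x$ and $s$ in the same cluster,

$$g_t(x\mid s)\le\Gamma_t(x),\qquad g_t(s)+g_t(x\mid s)=g_t(x)+g_t(s\mid x).\tag{1}$$

Let $P_t$ be the conditional law of the seed chosen in step $t\ge1$. Its density with respect to $X$ is $p_t(x)=q_t(x)\varphi(x,S_t)/\Phi_t$, where

$$q_t(x)=\sum_{j=1}^{\ell}\Pr[\text{candidate }j\text{ is selected}\mid\text{candidate }j\text{ is }x]\le\ell.$$

If $x$ has a strictly higher score than $s$, then $q_t(x)\ge q_t(s)$.

Suppose that step $t$ covers $C_i$ with the seed $s$. Gains never increase, so $x\in C_i$ can become a decoy only if $g_t(x\mid s)\ge g_*$. By (1), such an $x$ lies in $V_t$. If moreover $s\notin V_t$, then (1) gives $g_t(x)\ge g_t(s)+g_*/2$. In that case $x$ outscores $s$, and $p_t(s)\le2p_t(x)$.

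Splitting according to whether $s\in V_t$, the expected mass of future decoys created in $C_i$ by step $t$ is at most

$$\iint p_t(s)\,\mathbf 1[g_t(x\mid s)\ge g_*]\,dC_i(s)\,dC_i(x)\le w_iP_t(C_i\cap V_t)+2w_iP_t(C_i\cap V_t).$$

It therefore suffices to bound the expectation of

$$B=\sum_{1\le t<k}\ \sum_{i\in\mathcal U_t}w_iP_t(C_i\cap V_t).$$

*Step 2: points that remain wide.* We claim that

$$\mathbb E\max_{t'<k}\ \sum_{1\le t\le t'}P_t(V_{t'})=O(n\ln^3k/d).\tag{2}$$

For a fixed closed ball $A$, let $Q(A)$ be the sum of $P_t(A)$ over the steps $t\ge1$ with $S_t\cap A=\emptyset$. Since $(1-p)e^p\le1$, the process

$$\mathbf 1[S_t\cap A=\emptyset]\,\exp\Big(\sum_{1\le j<t}P_j(A)\Big)$$

is a supermartingale. The maximal inequality gives $\Pr[Q(A)\ge z+1]\le e^{-z}$.

Let $Q_y$ be the maximum of $Q(A)$ over the balls around $y$ whose squared radius is a multiple of $1/k$ in $[0,2\lambda^2d^2]$. There are $k^{O(1)}$ such balls, so $\mathbb EQ_y=O(\ln k)$.

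Given $y$ and $t'$, take the largest of these balls that avoids $S_{t'}$. It contains every $x$ with $\varphi(y,S_{t'})-\|y-x\|^2>1/k$, and it avoids $S_t$ for all $t\le t'$. Hence, for all $t'$ simultaneously,

$$\frac{g_*}{2}\sum_{1\le t\le t'}P_t(V_{t'})\le\sum_{1\le t\le t'}\int\Gamma_{t'}\,dP_t\le\int(1+bQ_y)\,dX(y).$$

Taking expectations proves (2).

*Step 3: epochs.* Let $R=\ell^2\ln^3k$ and $\tau_t=\sum_{1\le j<t}d^2/\Phi_j$. The index $t=1$ forms an epoch of its own. The other epochs are the maximal intervals of $\{2,\dots,k-1\}$ on which $\lfloor\log_{1+1/R}\tau_t\rfloor$ is constant. By Observation 1, $\tau_{k-1}/\tau_2=k^{O(1)}$, so there are $O(R\ln k)$ epochs.

Let $t'$ denote the last index in the epoch of $t$, and split $V_t$ into $V_{t'}$ and $V_t\setminus V_{t'}$. By (2), the sets $V_{t'}$ contribute at most $W\cdot O(R\ln k)\cdot O(n\ln^3k/d)$ to $\mathbb EB$.

Now fix $x\in C_i$, and consider the indices $t$ with $i\in\mathcal U_t$ and $x\in V_t\setminus V_{t'}$. If there are any, they lie in a single epoch $[t'',t']$ and satisfy $t<t'$. Over these indices,

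$$\sum_tp_t(x)\le2\lambda^2\ell\,(\tau_{t'}-\tau_{t''})\le2\lambda^2\ell\,\tau_{t''}/R\le2\lambda^2\ell\,\sigma_i/R.$$

The last inequality holds because $i\in\mathcal U_{t''}$. Integrate over $x\in C_i$, multiply by $w_i$, and sum over $i$. By Lemma 2, the sets $V_t\setminus V_{t'}$ contribute $O(\ell n/R)$ to $\mathbb EB$. Altogether,

$$\mathbb EB=O\Big(\frac{RWn\ln^4k}{d}+\frac{\ell n}{R}\Big)=O\Big(\frac{n}{\ell\ln^3k}\Big).\qquad\square$$

*Proof of Theorem 1.* Let $\kappa=(\ln k)^{-1/\ell}/4$. Let $T$ be the first $t\ge1$ with $H_t\ge\kappa\Phi_t$, or $T=k$ if there is none. Then $\Phi_k\le\Phi_T\le Z/\kappa+\Psi_T$.

Fix $t<T$. Call a candidate *strong* if it lies in an uncovered cluster with $c_t(i)\ge\kappa a_t$. A candidate fails to be strong with probability at most $(H_t+\kappa U_t)/\Phi_t\le2\kappa$. Since $a_t\ge n/(4\lambda k)$, we have $\zeta\le\kappa a_t/4$. So if some candidate is strong, the selected seed gains at least $\kappa a_t/2$.

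Every wasted step before $T$ thus falls into one of three cases. We bound the contribution of each case to the expected sum in Lemma 3.

1. *No candidate is strong.* Some candidate lies in a covered cluster, so this has probability at most $\ell(H_t/\Phi_t)(2\kappa)^{\ell-1}$. The contribution is at most $\ell(2\kappa)^{\ell-1}(1+\ln k)\,\mathbb EZ=O(\mathbb EZ/\kappa)$.
2. *We have $\Delta_t^H\ge\kappa a_t/4$.* The contribution is at most $4\,\mathbb EZ/\kappa$.
3. *We have $\Delta_t\ge\kappa a_t/4$.* Since $\kappa/4\ge1/\ln k$, the seed is a decoy. This has probability at most $4\delta^2\ell D_t/\Phi_t$. By Lemma 4, the contribution is at most $4\delta^2\ell(1+\ln k)\,\mathbb E\max_tD_t=O(n)$.

Hence $\mathbb E\Phi_k=O(\mathbb EZ/\kappa)$, and Lemma 2 completes the proof. □

## 4 Approximation Lower Bound of Greedy k-Means++

Let $m=\lceil2\cdot10^4\ln k\rceil$. All clusters in this section are weighted translates of one rotation-invariant law $\nu$ on $\mathbb R^m$. We consider two choices. Under the *exponential law*, the norm has density $e^{-r}$. The *Gaussian law* is $\mathcal N(0,I/m)$.

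**Theorem 3.** *Fix $\theta\in(0,1)$ and $\varepsilon>0$. Suppose that*

$$d\ln^2k\le W\le k^{-\varepsilon}\min\{k,d^2\}\qquad\text{and}\qquad2\le\ell\le k^{\varepsilon/4}.$$

*There is an EWW instance with imbalance $W$ and the exponential law on which greedy k-means++ has expected approximation ratio $\Omega\big(\ell\ln^2\ell\,\ln(W/d)\big)$. With the Gaussian law, the same construction gives $\Omega(\ell\ln(W/d))$.*

**The instance.** Write $\hat\xi=\xi/\|\xi\|$. For $\xi\sim\nu$, the direction $\hat\xi$ is uniform and independent of $\|\xi\|$. We use the standard cap bound

$$\Pr[\langle\hat\xi,v\rangle\ge a]\le e^{-ma^2/2}\qquad(\|v\|=1,\ a\ge0).\tag{3}$$

Fix a unit vector $v_0$. Choose unit vectors $v_1,\dots,v_k$ orthogonal to $v_0$ with $|\langle v_i,v_j\rangle|\le1/50$ for $i\ne j$. Random vectors work, by (3) in dimension $m-1$ and a union bound. Then $\|v_i\pm v_j\|\ge1.4$.

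Let $M=2\lceil25000\,d\sqrt m\,\rceil$. We take an integer $h$ and a weight $W$ such that

$$2M\le W,\qquad k\le hW,\qquad hM=o(k),\qquad\ell^2=o(h),\qquad\ell W\ln^3k=o(d^2).\tag{4}$$

Put $z_j=20d\,v_j$. The clusters are as follows.

| Cluster | Center | Mass |
|---|---|---|
| root | $0$ | $W$ |
| hub $j$, for $1\le j\le h$ | $z_j$ | $W$ |
| ballast of hub $j$ | $z_j+d\,v_0$ | $W/2$ |
| $M$ satellites of hub $j$ | $z_j\pm d\,v_p$, for $1\le p\le M/2$ | 1 each |
| $k-1-h(M+2)$ fillers | $z_{h+1},z_{h+2},\dots$ | 1 each |

A *group* is a hub together with its ballast and satellites. A *branch* is a group or a filler. The root, hubs and ballasts are *heavy*. We have $hW\le n\le4hW$.

**Observation 2.** *Core points in different branches are at least $25d$ apart. Core points in the same branch are at most $3d$ apart. A core point of a branch is at distance between $18d$ and $22d$ from any core point of the root. A satellite's center is at distance $d$ from its hub's center and at least $1.4d$ from every other center.*

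The instance satisfies Definition 1. Distances between centers lie in $[d,31d]$, and both laws satisfy the tail bound. To bound $\mathsf{OPT}$, fix any $k$ centers and a cluster center $\mu_i$. By (3), with probability at least $1/2$ the direction $\hat\xi$ makes an angle of at least $60^\circ$ with every direction from $\mu_i$ to one of these centers. The point $\mu_i+\xi$ then costs at least $3\|\xi\|^2/4$. Hence $3n/8\le\mathsf{OPT}\le2n$.

**Proof Outline.** Let $r_j$ be the distance from $z_j$ to the first seed in hub $j$. Let $\pi_t$ be the conditional probability that step $t$ is wasted, given the history. Lemma 5 bounds $\sum_t\pi_t$ from below in terms of the $r_j$. Lemma 6 shows that, under the exponential law, the ballasts make many $r_j$ large.

**Lemma 5.** *Assume (4) and $\ell\ge2$. For either law, there are a constant $c>0$ and an event $\mathcal G$ of probability $1-o(1)$ on which every hub is covered and the following holds. If at least $h/20$ hubs have $r_j\ge\rho$, where $\rho\ge0$, then*

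$$\sum_t\pi_t\ge c\,\ell\,(1+\rho^2)\,\frac{n}{d^2}\,\ln\frac{k}{hM}.$$

*Proof.* Let $N=hM$, $t_0=1+2\lceil h\ln^2k\rceil$ and $t_1=k-\lceil\sqrt{kN}\rceil$. Note that $t_0=o(N)$ and $N=o(k-t_1)$. Let $\mathcal G$ be the intersection of the events (a), (b) and (c) below. We show that each has probability $1-o(1)$.

*(a) At most $h/100$ steps are wasted.* By Observation 1 and (4),

$$\mathbb E\omega_k\le\sum_{t=1}^{k-1}\frac{4\delta^2n\ell}{(k-t)d^2/2}=o(h).$$

Markov's inequality gives the claim.

*(b) The set $S_{t_0}$ covers every heavy cluster.* Call a step $t\ge1$ *crowded* if, with conditional probability at least $1/2$, one of the candidates $2,\dots,\ell$ has gain at least $Wd^2/5$. A crowded step lowers the cost by $\Omega(Wd^2)$ in expectation, and $\Phi_1=O(hWd^2)$. So there are $O(h)$ crowded steps in expectation, and at most $h\ln^2k$ with probability $1-o(1)$.

In any other step, a given uncovered heavy cluster receives the first candidate with probability $\Omega(1/h)$. This candidate has gain at least $(1-\eta)Wd^2/4$, so it wins with probability at least $1/2$. The cluster therefore stays uncovered through $h\ln^2k$ such steps with probability $e^{-\Omega(\ln^2k)}$. A union bound proves (b).

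Once the heavy clusters are covered, Observation 2 shows that a candidate in a satellite or a filler improves only its own cluster. Its gain is $(1+o(1))d^2$ in an uncovered satellite and $(400+o(1))d^2$ in an uncovered filler.

*(c) The set $S_{t_1}$ covers at most $N/400$ satellites.* Assume (b), and let $t_0\le t<t_1$. At least $k-t-2N\ge(k-t)/2$ fillers are uncovered. All other clusters together cost at most $2Nd^2+4\delta^2n=O(Nd^2)$.

A new satellite is covered only if the first two candidates both miss the uncovered fillers. This has probability $O(N^2/(k-t)^2)$. These probabilities sum to $O(N^2/\sqrt{kN})=o(N)$. Since $t_0=o(N)$, Markov's inequality proves (c).

*Active hubs contain decoys.* Let $t\ge t_0$ and assume (b). Call hub $j$ *active* at time $t$ if it contains exactly one seed $z_j+\xi_j$ and at least $3M/4$ of its satellites are uncovered. The satellites come in antipodal pairs. So there is a set $\mathcal V$ of at least $M/4$ directions $v$ of uncovered satellites with $\langle v,\xi_j\rangle\le0$.

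A point $y=z_j+dv+\xi'$ of such a satellite is served by the hub's seed. A candidate $z_j+\xi$ in the hub lowers its cost by at least

$$\|dv+\xi'-\xi_j\|^2-\|dv+\xi'-\xi\|^2\ge2d\langle v,\xi\rangle-4\delta^2.$$

Draw $\xi\sim\nu$. Since $\sqrt m\,\langle v,\hat\xi\rangle$ converges in law to a standard normal variable, each $v$ satisfies $\langle v,\hat\xi\rangle\ge1/(2\sqrt m)$ with probability at least $1/4$. By averaging, with probability at least $1/7$ this holds for at least one eighth of $\mathcal V$. By (3) and the independence of norm and direction, with probability $\Omega(1)$ we have in addition

$$1/2\le\|\xi\|\le\delta\qquad\text{and}\qquad\langle\hat\xi,\xi_j\rangle\le r_j/2.$$

For such $\xi$, the gain of $z_j+\xi$ is at least

$$(1-o(1))\cdot\frac M{32}\cdot\frac d{2\sqrt m}>500d^2.$$

This exceeds the gain of every point in an uncovered cluster. *Any step that samples such a point is therefore wasted.* The point costs $\|\xi-\xi_j\|^2\ge(\|\xi\|^2+r_j^2)/2\ge(1+r_j^2)/8$. So these points have total cost $\Omega(W(1+r_j^2))$ in each active hub.

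*Summation.* On $\mathcal G$, all but $2h/100$ hubs are active throughout $[t_0,t_1)$. At least $3h/100$ of the active hubs have $r_j\ge\rho$. In this range we also have $\Phi_t\le401d^2u_t+4\delta^2n=O((k-t)d^2)$.

Each candidate thus forces a wasted step with probability at least $p=c'(1+\rho^2)n/((k-t)d^2)$, for a constant $c'>0$. Since $\rho\le\delta$ and $k-t\ge h$, condition (4) gives $\ell p\le1$. Hence $\pi_t\ge1-(1-p)^\ell\ge\ell p/2$. The lemma follows from

$$\sum_{t_0\le t<t_1}\frac1{k-t}=\Big(\frac12-o(1)\Big)\ln\frac kN.\qquad\square$$

**Lemma 6.** *Assume (4) and the exponential law. There is a constant $\ell_0$ such that, for $\ell\ge\ell_0$, with probability at least $0.9$ at least $h/20$ hubs have $r_j\ge(\ln\ell)/16$.*

The proof is in Appendix B.

*Proof of Theorem 3.* Take $h=\lceil k/W\rceil$. Then (4) holds. Since $M=O(d\sqrt{\ln k})$ and $W/d\ge\ln^2k$, we have $\ln(k/(hM))=\Omega(\ln(W/d))$. By Observation 1,

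$$\mathbb E\Phi_k\ge\frac{d^2}2\,\mathbb E\omega_k=\frac{d^2}2\,\mathbb E\sum_t\pi_t.$$

For the exponential law with $\ell\ge\ell_0$, apply Lemmas 5 and 6 with $\rho=(\ln\ell)/16$. Otherwise apply Lemma 5 with $\rho=0$. Lemma 1 and $\mathsf{OPT}\le2n$ finish the proof. □

*Proof of Corollary 1.* The upper bounds are Theorems 1 and 2. For the lower bound, choose $\gamma'$ with $\theta<\gamma'<\min\{\gamma,1,2\theta\}$. Apply Theorem 3 with imbalance $k^{\gamma'}\le k^\gamma$ and a small $\varepsilon$. □

## 5 Analysis of Covering Probability

A different choice of $h$ and $W$ separates the two algorithms on almost every run.

**Theorem 4.** *Fix $\theta\in(1/2,1)$, and let $\ell\to\infty$ with $\ell=k^{o(1)}$. There is an EWW instance with the Gaussian law and imbalance at most $d^2$ on which each of the following holds with probability $1-o(1)$.*

1. *k-means++ covers every cluster and has cost $O(\mathsf{OPT})$.*
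2. *Greedy k-means++ leaves $\Omega(\sqrt\ell)$ clusters uncovered and has cost $\Omega(\ell\ln k)\cdot\mathsf{OPT}$.*

*Proof.* Use the instance of Section 4 with

$$h=\lceil k^{(1-\theta)/2}\rceil,\qquad W=\frac{d^2}{h\sqrt\ell\,\ln k}.$$

Then $M=k^{\theta+o(1)}$, $hM=k^{(1+\theta)/2+o(1)}$ and $hW=k^{2\theta-o(1)}$, and (4) holds. Also $n/d^2=\Theta(1/(\sqrt\ell\ln k))$ and $\ln(k/(hM))=\Omega(\ln k)$. By Lemma 1, it suffices to consider the core processes.

For k-means++, Observation 1 shows that the offset of a cluster's first seed has density at most 3 with respect to $\nu$. Gaussian concentration gives $\nu(\|\xi\|>2)\le e^{-m/2}$. So with probability $1-o(1)$, all first seeds lie within distance 2 of their centers.

As long as this holds, the covered clusters cost at most $5n$. The probability of wasting a step during that time is at most

$$\sum_{t=1}^{k-1}\frac{5n}{(k-t)d^2/2}=O(1/\sqrt\ell).$$

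This proves the first statement.

For the greedy algorithm, Lemma 5 with $\rho=0$ gives $\sum_t\pi_t\ge\Lambda$ with probability $1-o(1)$, where $\Lambda=\Theta(\ell n\ln k/d^2)=\Theta(\sqrt\ell)$. The process $2^{-\omega_t}\exp(\frac12\sum_{j<t}\pi_j)$ is a supermartingale. Hence

$$\Pr\Big[\omega_k\le\Lambda/2\ \text{ and }\ \sum_t\pi_t\ge\Lambda\Big]\le(2/e)^{\Lambda/2}=o(1).$$

With probability $1-o(1)$, at least $\Lambda/2$ clusters are therefore uncovered. They cost at least $\Lambda d^2/4=\Omega(\ell n\ln k)$. □

## 6 Conclusions

For $\ell=\ln k+\Theta(1)$ and separation $k^\theta$ with $\theta<1$, the guarantee of Chen et al. extends to imbalance $k^{\theta-o(1)}$. At any larger exponent, the greedy algorithm can be asymptotically worse than k-means++. For $\theta>1$, no assumption on sizes is needed.

Our results are asymptotic, with unoptimized constants, and they concern the seeds before any Lloyd iterations. We have not determined the ratio inside the polylogarithmic window around $W=d$. We also do not know whether the factor $(\ln k)^{1/\ell}$ in Theorem 1 is needed for unbalanced clusters and constant $\ell$, or whether the threshold stays the same when distances between centers vary by more than a constant factor.

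## A Missing Proofs in Section 2

*Proof of Lemma 1.* If some seed lies in a core, a point at distance $r>\delta$ from its own center costs at most $(\lambda d+2r)^2$. By the tail bound, these points together cost $O(nd^2\delta^2e^{-\delta})\le\zeta$.

The total cost is always at least $\mathsf{OPT}\ge n/\lambda$. So while all seeds lie in cores, each candidate misses the cores with probability at most $\lambda\zeta/n$. The tail bound gives the same estimate in step 0. Couple the two processes until the first such candidate. They disagree with probability at most $k\ell\lambda\zeta/n\le\lambda k^{-18-4\theta}$.

In either process, the final cost is at most the cost of using only the very first candidate as a center. This quantity has second moment $O(n^2d^4)$. By Cauchy–Schwarz, the event of disagreement contributes $O(nd^2k^{-9-2\theta})=o(n)$ to either expectation. □

## B Missing Proofs in Section 4

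*Proof of Lemma 6.* Let $L=\ln\ell$, and consider only the steps $t<h/2$. A branch is *untouched* if it contains no seed. At least $h/2$ groups are untouched, so $\Phi_t=\Theta(nd^2)$ for $t\ge1$. A candidate therefore lies in the root with probability $\Theta(1/h)$ while the root is uncovered, and with probability $O(\delta^2/(hd^2))$ afterwards. Note that $\zeta\le1$ by (4).

*The root receives one seed.* While the root is uncovered, a root candidate $x$ beats any candidate $x'$ outside the root. Indeed, by Observation 2, points in untouched branches other than that of $x'$ cost at most $(22d)^2$ after adding $x$, and at least $(25d)^2$ after adding $x'$. This advantage totals $\Omega(hWd^2)$. The candidate $x'$ is better only on its own branch, and only by $O(Wd^2)$.

We have three further estimates:

- No root candidate appears before step $h/4$ with probability $e^{-\Omega(\ell)}$.
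- Some step has two root candidates with probability $O(\ell^2/h)=o(1)$.
- A root candidate appears after the root is covered with probability $O(\ell\delta^2/d^2)=o(1)$.

Outside these events, the first root candidate $\xi_0$ is the only root seed throughout $h/4\le t<h/2$.

By Observation 1, $\xi_0$ has density at most 3 with respect to $\nu$. Hence $\mathbb E\langle\xi_0,v_j\rangle^2\le6/m$. Call group $j$ *exceptional* if $|\langle\xi_0,v_j\rangle|>L/\sqrt m$. By Markov's inequality, more than $h/100$ groups are exceptional with probability at most $600/L^2$.

*Untouched hubs win.* Consider a step $h/4\le t<h/2$ at which $\xi_0$ is the only root seed and at most $h/100$ groups are exceptional. Every group has the same core mass $w$. Its centroid is $\bar z_j=z_j+\alpha d\,v_0$, where $\alpha=W/(3W+2M)\in[1/4,1/3]$.

By Observation 2, an untouched group is served by $\xi_0$. A candidate $x$ in that group takes over the whole group and nothing else. Therefore

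$$g_t(x)=w\big(\|\bar z_j-\xi_0\|^2-\|\bar z_j-x\|^2\big).$$

For a hub point $x=z_j+\xi$, this becomes

$$g_t(x)/w=A-40d\langle\xi_0,v_j\rangle+2\alpha d\langle\xi,v_0\rangle-\|\xi\|^2,\tag{5}$$

where $A=(400+o(1))d^2$ depends on neither $j$ nor $\xi$. In particular, $g_t(x)/w=A\pm o(d^2)$.

The other points of untouched groups lie at distance at least $2d/3-\delta$ from their centroid, so they have $g_t/w\le A-d^2/4$. Points of touched groups and of fillers have $g_t/w\le9d^2$. Thus, if some candidate lies in the hub of an untouched group and none lies in the root, the winner lies in the hub of an untouched group.

*The winner is far from its center.* Represent $\hat\xi$ as $G/\|G\|$ for a standard Gaussian vector $G$. With probability $\Omega(\ell^{-1/2}/\sqrt L)$ we have $\langle G,v_0\rangle\ge\sqrt L$. Independently, with probability at least $1/2$, the rest of $G$ has squared norm at most $2m$. Since $L\le m$, these two events imply $\langle\hat\xi,v_0\rangle\ge\sqrt{L/(3m)}$. Also, $L/4\le\|\xi\|\le\delta$ with probability $\Omega(\ell^{-1/4})$.

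The hubs of untouched, non-exceptional groups carry a constant fraction of $\Phi_t$. So each candidate lies in such a hub and has an offset satisfying

$$\langle\xi,v_0\rangle\ge L^{3/2}/(7\sqrt m)\tag{6}$$

with probability $\Omega(\ell^{-3/4}/\sqrt L)$. By (3), a candidate lies in an uncovered cluster and has $\langle\hat\xi,v_0\rangle>2\sqrt{L/m}$ with probability at most $3\ell^{-2}$.

For large $\ell_0$, the step therefore has, with probability at least $1/2$, a candidate of the first kind, none of the second kind, and none in the root. Call such a step *successful*.

A successful step selects a point $z_j+\xi$ in the hub of an untouched group. Suppose that this group is not exceptional. Using (5) to compare the winner with the candidate satisfying (6), we get

$$\langle\xi,v_0\rangle\ge\frac{L^{3/2}/7-160L-o(1)}{\sqrt m}\ge\frac{L^{3/2}}{8\sqrt m}.$$

Since $\langle\hat\xi,v_0\rangle\le2\sqrt{L/m}$, it follows that $r_j=\|\xi\|\ge L/16$.

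To apply Azuma's inequality, also count a step as successful if the conditions on $\xi_0$ fail at its start. With probability $1-o(1)$, at least $h/10$ steps in $[h/4,h/2)$ are successful. Outside the failure events above, these steps cover distinct hubs, of which at most $h/100$ belong to exceptional groups. So at least $h/20$ hubs have $r_j\ge L/16$. The total failure probability is $e^{-\Omega(\ell)}+600/L^2+o(1)$, which is at most $0.1$ for large $\ell_0$. □
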